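# A Threshold for Log-Concavity and Negative Association of Wallenius Priors in Sparse Bayesian Approximations

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse Bayesian model can select $L$ distinct atoms by drawing them one at a time without replacement, with selection probabilities $\boldsymbol\pi$. The support then follows Wallenius' distribution. We ask how uneven $\boldsymbol\pi$ can be before this prior loses the good properties of sampling with replacement, and find a threshold at $L\pi_{\max}=1$. If $L\pi_{\max}\le1$, the generating polynomial of the prior is Lorentzian. Hence, for orthonormal atoms and every signal, the single-atom Gibbs update of the support has spectral gap at least $1/L$. A similar bound holds for sufficiently incoherent overcomplete dictionaries. If $L\pi_{\max}\le\alpha<1$ and $L$ is large enough in terms of $\alpha$, the prior is also negatively associated under every external field. The constant 1 cannot be increased. For each $L\ge3$, some priors with $\pi_{\max}<1/(L-1)$ have positive correlations and admit posteriors with arbitrarily small gaps. For each $\alpha>1$ and large $L$, there are examples with $L\pi_{\max}\le\alpha$, orthonormal atoms and bounded signal entries in which every reversible sampler exchanging at most $L/6$ atoms per step has gap at most $e^{-L}$.**

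***Index Terms*—Lorentzian polynomials, Markov chain Monte Carlo, negative association, sparse representation, successive sampling, Wallenius' distribution.**

## I. Introduction

Sparse representations describe a signal by $L$ atoms from a dictionary of size $K$. A Bayesian treatment needs a prior on the selected set. Chaspari *et al.* [1] consider two such priors in their work on parametric dictionary learning. The first draws atoms with replacement. The second draws them without replacement and yields Wallenius' noncentral hypergeometric distribution [2]. The two performed alike in their experiments, which the authors attribute to $K\gg L$.

This raises the question of when the two priors really are interchangeable for posterior sampling. Drawing without replacement makes atoms compete for the $L$ places. It also creates an attraction, since removing a probable atom raises the probabilities in all later draws. A likelihood can amplify the attraction by moving the posterior to atypical supports. We show that the worst case is governed by $L\pi_{\max}$, the expected number of appearances of the most probable atom in $L$ draws with replacement.

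### Related Work

Wallenius' distribution is the law of the unordered sample in successive sampling. Rosén [3] developed its asymptotic theory, Fog [4] gave simulation methods, and Yu [5] compared its inclusion probabilities with those of conditional Poisson sampling.

Less is known about its dependence structure. With equal weights the sample is negatively associated [6]. With unequal weights, Alexander [7] showed that two inclusion indicators can be positively correlated. Ben-Hamou, Peres and Salez [8] obtained concentration inequalities by coupling, and remarked that it is unclear whether negative association extends beyond equal weights. In contrast, conditional Poisson, Sampford and Pareto sampling are strongly Rayleigh [9], which implies both properties studied here.

We use the Lorentzian polynomials of Brändén and Huh [10] and the theory of down-up walks [11]–[14]. Negative association is deduced from pairwise inequalities by the theorem of Feder and Mihail [15], [16]. The idea of deriving correlation bounds from the signature of a Hessian is due to Huh, Schröter and Wang [17].

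### Contributions

We prove that Wallenius' distribution is Lorentzian whenever $L\pi_{\max}\le1$ (Section III). We prove that it is negatively associated under all external fields when $L\pi_{\max}\le\alpha<1$ and $L\ge L_0(\alpha)$ (Section IV). Neither result restricts $K$ or the smallest weight. Both properties can fail once $L\pi_{\max}$ is allowed to approach $L/(L-1)$, and mixing can be exponentially slow for any fixed bound $\alpha>1$ (Section V).

To our knowledge, these are the first sharp thresholds for either property in successive sampling. They locate the boundary between the positive result of [6] and the counterexample of [7]. Proofs are collected in the appendices.

### Notation

For a set $R$, we write $\lambda^R=\prod_{k\in R}\lambda_k$ and $w(R)=\sum_{k\in R}w_k$. Adding and removing an element are denoted by $R+k$ and $R-k$. The all-ones vector is $\mathbf 1$, the identity matrix is $\mathbf I$, and $\preceq$ is the semidefinite order. The spectral gap of a reversible chain is one minus its second largest eigenvalue.

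## II. Problem Formulation

### A. Priors on the Support

Let $2\le L<K$, and let $\boldsymbol\pi$ be a positive probability vector on $\{1,\dots,K\}$. Draw $L$ atoms in turn, each with probability proportional to $\pi_k$ among those remaining. Let $W(S)$ be the probability of obtaining the set $S$. Put

$$w_k=\pi_k/\pi_{\max}\le1,\qquad T=\sum_kw_k=1/\pi_{\max},\qquad T_R=T-w(R).$$

Thus $L\pi_{\max}\le1$ means $T\ge L$. For $t>0$, define

$$u_w(t)=\frac{e^{wt}-1}{w},\quad u_0(t)=t,\quad u^R=\prod_{k\in R}u_{w_k},\quad \langle f\rangle=\int_0^\infty e^{-Tt}f(t)\,dt .$$

The sample consists of the first $L$ arrivals among independent exponential clocks of rates $w_k$. This gives Wallenius' formula

$$W(S)=T_S\int_0^\infty e^{-T_St}\prod_{k\in S}(1-e^{-w_kt})\,dt=w^S\,T_S\,\langle u^S\rangle. \tag{1}$$

Our benchmark is sampling with replacement conditioned on no repetition. This is the conditional Poisson law, proportional to $\pi^S$.

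### B. Posterior of the Support

As in [1, eq. (3)], let $\mathbf x=\sum_{k\in S}s_k\mathbf d_k+\boldsymbol\epsilon$, with unit-norm atoms and white Gaussian noise of precision $\gamma$. Given all other variables, the support has the law

$$\mu(S)\propto W(S)\,\lambda^S\exp\Big(-\sum_{\{k,l\}\subset S}J_{kl}\Big), \tag{2}$$

where $\log\lambda_k=\gamma(s_k\mathbf d_k^T\mathbf x-s_k^2/2)$ and $J_{kl}=\gamma s_ks_l\mathbf d_k^T\mathbf d_l$. The vector $\boldsymbol\lambda$ is called an external field. For orthonormal atoms, $J_{kl}=0$ and every positive field arises from some signal.

The *single-atom Gibbs sampler* deletes a uniformly chosen atom of $S$ and redraws it from its conditional law under $\mu$. With the benchmark prior and orthonormal atoms, its gap is at least $1/L$ for every $\boldsymbol\pi$ and $\mathbf x$ [11].

### C. Dependence Properties

*Definition 2.1 (Lorentzian Polynomial [10]):* A homogeneous polynomial of degree $n\ge2$ with nonnegative coefficients is Lorentzian if its support is M-convex and each partial derivative of order $n-2$ has a Hessian with at most one positive eigenvalue.

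Every support below consists of the integer points of a box having a given coordinate sum, and such sets are M-convex. We use three facts from [10]:

- Lorentzian polynomials are log-concave on the positive orthant, where their Hessians have at most one positive eigenvalue.
- The class is closed under nonnegative linear substitutions.
- If $\sum_jc_j\theta^{n-j}\zeta^j$ is Lorentzian, then $c_j/\binom nj$ is a log-concave sequence.

*Definition 2.2 (Rayleigh Property):* A law on $L$-sets is Rayleigh if, under every external field, the events $\{k\in S\}$ and $\{l\in S\}$ are nonpositively correlated for all $k\ne l$.

A law is *negatively associated* if increasing functions of disjoint groups of inclusion indicators are nonpositively correlated. A Rayleigh law on $L$-sets is negatively associated under every external field and every conditioning on indicators [15], [16, Theorem 13].

## III. Log-Concavity Below the Threshold

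Lemma 3.1 bounds the attraction between two atoms by comparing each with an atom of weight zero. Theorem 3.1 shows that these attractions sum to no more than the competition can absorb. The proofs are in Appendix A.

*Lemma 3.1 (Pair Inequality):* Suppose $T\ge L$ and $|A|=L-2$. Let $k,l\notin A$ be distinct, with $p=w_k\ge q=w_l$. Then

$$1\le\frac{\langle u^Au_pu_q\rangle\,\langle u^Au_0^2\rangle}{\langle u^Au_pu_0\rangle\,\langle u^Au_0u_q\rangle}\le\frac{T_A-p}{T_A-p-q}. \tag{3}$$

*Theorem 3.1 (Lorentzian Property):* If $L\pi_{\max}\le1$, then $\sum_{|S|=L}W(S)\lambda^S$ is Lorentzian.

*Corollary 3.1 (Rapid Mixing):* Suppose $L\pi_{\max}\le1$, and let $\Delta=\max_{k\ne l}J_{kl}-\min_{k\ne l}J_{kl}$. If $(L-1)\Delta<1$, the single-atom Gibbs sampler for (2) has gap at least

$$\frac{1-(L-1)\Delta}{L}.$$

For orthonormal atoms the gap is at least $1/L$, and total variation distance $\varepsilon$ is reached in $O(L\log(L/\varepsilon))$ steps from any starting set.

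Since $\Delta$ is at most $2\gamma\max_ks_k^2$ times the dictionary coherence, the corollary covers sufficiently incoherent overcomplete dictionaries. Theorem 3.1 also yields an analogue of the variance comparison that Qualité [18] proved for conditional Poisson sampling.

*Corollary 3.2 (Variance Comparison):* Suppose $L\pi_{\max}\le1$, and let $q_k=\Pr(k\in S)$ under $W$. For all real $y_k$,

$$\operatorname{Var}\sum_{k\in S}y_k\le\sum_kq_ky_k^2-\frac1L\Big(\sum_kq_ky_k\Big)^2 .$$

The right side is the variance of the same sum over $L$ independent draws with probabilities $q_k/L$.

## IV. Negative Association Below the Threshold

The Lorentzian property gives the Rayleigh inequality only up to a factor $2(1-1/L)$ [10], so a further argument is needed. Lemma 4.1 replaces the two atoms under study by auxiliary atoms of weight zero or one. Weight zero is handled by a Lorentzian polynomial in the selected atoms, and weight one by a Lorentzian polynomial in the unselected atoms. Lemma 4.2 supplies the estimates for both. The proofs are in Appendix B.

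We write $a(t)=1/(1-e^{-t})-1/t$.

*Lemma 4.1 (Reduction to Extreme Weights):* Let $\nu_\pm$ be nonzero measures with densities on $(0,\infty)$, each integrating $t^{-1}+e^{2t}$. Then $\int u_w\,d\nu_+\int u_w^{-1}\,d\nu_-$ attains its maximum over $w\in[0,1]$ at an endpoint.

*Lemma 4.2 (Relative Variance):* Fix $\alpha\in(0,1)$ and put $t_*=-\log(1-\alpha)$. Suppose $T\ge L/\alpha$ and $L-4\le|R|\le L$. Let $t$ have density proportional to $e^{-Tt}u^Rt^{n}e^{\psi(t)}$, where $0\le n\le4$ and $|\psi'|\le3$. For $g>0$, put $\xi^2=\operatorname{Var}g/(\mathbb Eg)^2$, and let $0\le c\le1$.

1. If $|(\log g)'|\le c\,a(t)$, then $\xi^2\le(1+o(1))\,c^2a(t_*)/T_R$.
2. If $|(\log g)'|^2\le c\,a(t)$, then $\xi^2\le(1+o(1))\,c/T_R$.

Here $o(1)\to0$ as $L\to\infty$, at a rate depending only on $\alpha$.

*Theorem 4.1 (Negative Association):* For every $\alpha\in(0,1)$ there is an $L_0(\alpha)$ such that $W$ is Rayleigh whenever $L\ge L_0(\alpha)$ and $L\pi_{\max}\le\alpha$. In this range, $W$ and every posterior (2) with orthonormal atoms are negatively associated, also after conditioning on inclusion indicators.

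## V. Failure Above the Threshold

Two distinct weights suffice for the following examples, which are verified in Appendix C. The existence of positive correlations is Alexander's result [7]. Theorem 5.1 places them next to the threshold.

*Theorem 5.1 (Failure at Fixed Sparsity):* For every $L\ge3$ and $\beta>0$, there is a $\boldsymbol\pi$ with $K=2L-1$ and $\pi_{\max}<1/(L-1)$ such that:

1. two inclusion indicators are positively correlated under $W$;
2. for some signal and orthonormal atoms, the single-atom Gibbs sampler has gap less than $\beta$;
3. the generating polynomial of $W$ is not Lorentzian.

*Theorem 5.2 (Exponentially Slow Mixing):* For every $\alpha>1$ there is a constant $C_\alpha$ with the following property. For all large $L$, there is an instance of (2) with $K\le2L$, $\gamma=s_k=1$, the standard basis as dictionary, and

$$L\pi_{\max}\le\alpha,\qquad \pi_{\max}/\pi_{\min}\le C_\alpha,\qquad\|\mathbf x\|_\infty\le C_\alpha,$$

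in which every $\mu$-reversible chain exchanging at most $L/6$ atoms per step has gap at most $e^{-L}$.

## VI. Discussion

The bottleneck in Theorem 5.2 is caused by the prior. The atoms are orthonormal, and the benchmark prior with the same $\boldsymbol\pi$ and signal gives gap at least $1/L$. Conversely, a model that keeps $\pi_{\max}\le1/L$ enjoys the benchmark's worst-case guarantee for orthonormal atoms.

The mixing bounds concern the support with all other variables fixed. They do not address the full sampler of [1], which updates the Wallenius support by independent Metropolis–Hastings proposals. The coherence condition is also not suited to the highly coherent dictionaries in that paper's experiments. Each Gibbs step requires $K-L+1$ one-dimensional integrals of the form (1).

Theorem 3.1 holds for every $L$, whereas Theorem 4.1 is asymptotic and we have not made $L_0$ explicit. Whether $L\pi_{\max}\le1$ implies the Rayleigh property for every $L$ remains open.

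## VII. Conclusion

Wallenius' prior is Lorentzian when $L\pi_{\max}\le1$. For large $L$, it is negatively associated when $L\pi_{\max}$ stays a fixed distance below one. Just above one, both properties can fail, and local posterior samplers can be exponentially slow even for orthonormal atoms.

## Appendix A: Log-Concavity Proofs

Put $r(t)=t/(e^t-1)$, $\kappa=1-a=(1-r)/t$ and $h_w=1/u_w$.

The numbers $a(t)$, $a'(t)$ and $a''(t)$ are the mean, variance and third central moment of the density proportional to $e^{ts}$ on $[0,1]$. Hence $\frac12<a<1$, $0<a'\le\frac14$ and $|a''|\le a'$. Direct calculation gives $(\log r)'=-a$ and

$$h_w=\frac{r(wt)}t=\frac1t-w\kappa(wt),\qquad(\log u_w)'=w+h_w=\frac1t+w\,a(wt). \tag{4}$$

In particular, $h_w$ decreases in $w$ and $w+h_w$ increases in $w$.

We repeatedly use Chebyshev's inequality: two functions that are monotone in the same direction have nonnegative covariance.

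*Proof of Lemma 3.1:* We first show that, for every $w>0$,

$$\kappa/r\ \text{ is increasing},\qquad \big(h_w-(1-w)_+\kappa\big)/r\ \text{ is nonincreasing in }t. \tag{5}$$

The first claim follows from $\kappa/r=(e^t-1-t)/t^2$. For $w\ge1$, the second function equals $r(wt)/(t\,r(t))$. Its logarithmic derivative is $a(t)-wa(wt)-1/t<0$. For $w<1$, by (4), it equals

$$\frac1t-w\,\frac{a(t)-a(wt)}{r(t)}=\frac1t-w\int_w^1a'(st)(e^t-1)\,ds.$$

The integrand increases in $t$, because $\partial_t\log a'(st)\ge-1$ and $\partial_t\log(e^t-1)>1$. This proves (5).

Let $S=A+k+l$ and $d=T_S>0$. Since $T\ge L$,

$$d\ge\sum_{i\in S}(1-w_i)\ge\sum_{i\in S}(p-w_i)_+.$$

Inequality (3) is invariant under a common rescaling of the weights and $T$. We may therefore assume $p=1$ and $d\ge\sum_{i\in S}(1-w_i)_+$, with some weights now possibly exceeding one. Put $H=\sum_{i\in S}h_{w_i}$ and $\Phi=H-d\kappa$. By (5), $\Phi/r$ is nonincreasing.

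Let $\mathbb E_0$ and $\mathbb E_1$ refer to the densities $f_0\propto e^{-Tt}u^S$ and $f_1\propto r(qt)f_0$. Since $r=u_0/u_1$ and $r(qt)=u_0/u_q$, the ratio in (3) equals $\mathbb E_1r/\mathbb E_0r$. Both $r(t)$ and $r(qt)$ decrease, so this ratio is at least one.

For the upper bound, note that

$$(\log f_0)'=H-d,\qquad(\log f_1)'=H-d-q\,a(qt).$$

Both densities vanish at zero and infinity, so these derivatives have mean zero under $f_0$ and $f_1$, respectively. As $\Phi=H-d+da$, we obtain

$$\mathbb E_0\Phi=d\,\mathbb E_0a>0,\qquad \mathbb E_1\Phi=d\,\mathbb E_1a+q\,\mathbb E_1a(qt)\le(d+q)\,\mathbb E_0a .$$

The last step uses $a(qt)\le a(t)$ and $\mathbb E_1a\le\mathbb E_0a$.

Finally, apply Chebyshev's inequality to $\Phi/r$ and $r(qt)$ under the density proportional to $rf_0$. It gives $\mathbb E_1\Phi/\mathbb E_1r\ge\mathbb E_0\Phi/\mathbb E_0r$. Therefore

$$\frac{\mathbb E_1r}{\mathbb E_0r}\le\frac{\mathbb E_1\Phi}{\mathbb E_0\Phi}\le\frac{d+q}d,$$

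which is (3). ∎

*Proof of Theorem 3.1:* Fix $A$ with $|A|=L-2$. The corresponding Hessian has zero diagonal and entries $W(A+k+l)$ for distinct $k,l\notin A$. Set

$$b_k=w_k(T_A-w_k)\langle u^Au_0u_{w_k}\rangle\Big(\frac{w^A}{T_A\langle u^Au_0^2\rangle}\Big)^{1/2}.$$

Let $\rho_{kl}$ denote the ratio in (3). By (1), $W(A+k+l)=b_kb_l(1+n_{kl})$, where

$$1+n_{kl}=\rho_{kl}\,\frac{T_A(T_A-w_k-w_l)}{(T_A-w_k)(T_A-w_l)}.$$

Lemma 3.1 gives

$$-\frac{w_kw_l}{(T_A-w_k)(T_A-w_l)}\le n_{kl}\le\frac{\min(w_k,w_l)}{T_A-\min(w_k,w_l)}.$$

Since $w_k\le T_A-w_l$, both bounds have absolute value at most $w_l/(T_A-w_k)$. Hence $\sum_{l\ne k}|n_{kl}|\le1$.

Let $\mathbf N$ have entries $n_{kl}$ and zero diagonal. Diagonal dominance gives $\mathbf I-\mathbf N\succeq0$. The Hessian is congruent to $\mathbf 1\mathbf 1^T-(\mathbf I-\mathbf N)$, so it has at most one positive eigenvalue. ∎

*Proof of Corollary 3.1:* For $|A|\le L-2$, the *link* of $A$ is the complete graph on the other atoms with edge weights $\mu(S\supset A+k+l)$.

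If $|A|=L-2$, these weights are proportional to $W(A+k+l)\lambda'_k\lambda'_le^{-J_{kl}}$ for some positive $\boldsymbol\lambda'$. Without the last factor, the random walk on the link has gap at least one by Theorem 3.1. Comparing Dirichlet forms and variances shows that, with this factor, the gap is at least $e^{-\Delta}$. The second eigenvalue is thus at most $\Delta$.

Oppenheim's theorem [13], [14, Corollary 1.4] then bounds the second eigenvalue of each link with $|A|=L-n$ by $\beta_n=\Delta/(1-(n-2)\Delta)$. By [14, Theorem 1.5], the sampler has gap at least

$$\frac1L\prod_{n=2}^L(1-\beta_n)=\frac{1-(L-1)\Delta}L.$$

For orthonormal atoms, $\mu$ has a log-concave generating polynomial. The mixing bound is then [12, Theorem 1]. ∎

*Proof of Corollary 3.2:* Let $\mathbf H$ be the Hessian of the generating polynomial at $\mathbf 1$. It has one positive eigenvalue, and $\mathbf H\mathbf 1=(L-1)\mathbf q$. Hence

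$$\mathbf y^T\mathbf H\mathbf y\le\frac{(\mathbf 1^T\mathbf H\mathbf y)^2}{\mathbf 1^T\mathbf H\mathbf 1}=\Big(1-\frac1L\Big)(\mathbf q^T\mathbf y)^2.$$

The second moment of $\sum_{k\in S}y_k$ is $\mathbf y^T\mathbf H\mathbf y+\sum_kq_ky_k^2$, and the claim follows. ∎

## Appendix B: Negative Association Proofs

*Proof of Lemma 4.1:* Put

$$F(y)=y\,a(y)=y+r-1,\qquad G(y)=y^2a'(y)=1-r(y+r),$$

where $r=r(y)$. Since $F'\ge a>\frac12$, we may regard $G$ as a function of $F$. From $yr'=r(1-y-r)$ we obtain

$$\frac{dG}{dF}=\chi-2r,\qquad\chi(y)=\frac{y^2}{e^y-1-y}=\Big(\int_0^1(1-s)e^{ys}\,ds\Big)^{-1}<2.$$

The quantity $-\chi'/\chi$ is the mean of the density proportional to $(1-s)e^{ys}$, so it lies in $(0,a)$. Thus $0<-\chi'<2F'$. Moreover, $F'=1+r'>\frac12$ gives $0<-2r'<2F'$. Consequently,

$$\Big|\frac{d^2G}{dF^2}\Big|=\frac{|\chi'-2r'|}{F'}<2. \tag{6}$$

Let $\Psi(w)$ be the logarithm of the product in the lemma. Let $\mathbb E_\pm$ refer to the normalized measures $u_w^{\pm1}d\nu_\pm$, and evaluate $F$ and $G$ at $wt$. For $0<w<1$,

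$$w\Psi'=\mathbb E_+F-\mathbb E_-F,\qquad w^2\Psi''=\operatorname{Var}_+F+\operatorname{Var}_-F+\mathbb E_+G-\mathbb E_-G.$$

At a critical point, the two means of $F$ coincide. Taylor expansion about this common value and (6) give

$$|\mathbb E_+G-\mathbb E_-G|<\operatorname{Var}_+F+\operatorname{Var}_-F.$$

Hence $\Psi''>0$ at every critical point, and there is no interior maximum. ∎

*Proof of Lemma 4.2:* Let $V=Tt-\log u^R$. Then

$$V'=T_R-\sum_{k\in R}h_{w_k},\qquad V''=\sum_{k\in R}h_{w_k}(w_k+h_{w_k})=t^{-2}\sum_{k\in R}\big(1-G(w_kt)\big)>0.$$

Let $t_0$ be the minimizer of $V$, and put $Q=V''(t_0)$. At $t_0$,

$$T=\sum_{k\in R}(w_k+h_{w_k})\le L(1+h_1)=\frac{L}{1-e^{-t_0}},$$

so $t_0\le t_*$. We also have $w_k+h_{w_k}\ge1+h_1-(1-w_k)$, $h_{w_k}\le1/t$ and $\sum_{k\in R}(1-w_k)\le T_R$. Therefore

$$Q\ge\big(1+h_1(t_0)\big)T_R-T_R/t_0=a(t_0)\,T_R. \tag{7}$$

The function $1-G$ is positive and uniformly continuous on $[0,2t_*]$. Hence $Q$ and $Qt_0^2$ are at least a constant times $L$, and $V''(t)/Q\to1$ uniformly as $t/t_0\to1$.

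Put $Y=\sqrt Q(t-t_0)$. It follows that $V(t)-V(t_0)\to Y^2/2$ uniformly on bounded sets. By convexity, $V(t)-V(t_0)\ge|Y|/3$ for $|Y|\ge1$ and large $L$. The remaining factor of the density, $(t/t_0)^ne^{\psi(t)-\psi(t_0)}$, tends to one on bounded sets and is at most $e^{O(|Y|/\sqrt L)}$. Dominated convergence, along any sequence of admissible parameters, gives

$$\mathbb E\Big[Y^2\big(1+2|Y|/\sqrt Q\big)^2e^{2|Y|/\sqrt Q}\Big]\to1. \tag{8}$$

Normalize $g(t_0)=1$. In the two cases of the lemma, $|(\log g)'|\le b$ with $b=ca$ and $b=\sqrt{ca}$, respectively. In either case, $b\le1$ and $b(t)\le b(t_0)(1+2|t-t_0|)$. Thus

$$|g(t)-1|\le b(t_0)\,|t-t_0|\,(1+2|t-t_0|)\,e^{|t-t_0|}.$$

By (8), $\mathbb E(g-1)^2\le(1+o(1))\,b(t_0)^2/Q$, and in particular $\mathbb Eg\to1$. Both claims follow from (7) and $a(t_0)\le a(t_*)$. ∎

*Proof of Theorem 4.1:* Throughout, $L$ is large in terms of $\alpha$. Note that $K-L\ge T-L\ge(1/\alpha-1)L$. Put

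$$\delta=\tfrac13\big(1-\max\{\alpha,a(t_*)\}\big),\qquad\eta=\delta/L.$$

It suffices to treat atoms 1 and 2. Let $U=\{3,\dots,K\}$, $p=w_1$, $q=w_2$, $\bar p=(p+q)/2$ and $\sigma=\sqrt{u_pu_q}$. For $v$ equal to $\sigma$ or to some $u_w$, and for $R\subset U$ with $|R|=L-j$ and $-2\le j\le4$, define

$$c(R,j)=(T_R-j\bar p)\,\langle\sigma v^{j-1}u^R\rangle,\qquad X_j(v)=\sum_{|R|=L-j}\lambda^Rc(R,j).$$

Every prefactor is at least $T-L-2$. The sum $X_1$ does not depend on $v$.

**Step 1: Reduction.** Absorb $w_k$ into $\lambda_k$. By (1), after cancelling the factors belonging to atoms 1 and 2, the Rayleigh inequality reads

$$X_2(\sigma)X_0(\sigma)\le Z_pZ_q,\qquad Z_w=\sum_{R\subset U,\ |R|=L-1}\lambda^R(T_R-w)\langle u_wu^R\rangle.$$

We have $(T_R-p)(T_R-q)\ge(1-(T-L)^{-2})(T_R-\bar p)^2$. The Cauchy–Schwarz inequality therefore gives

$$Z_pZ_q\ge\big(1-O(L^{-2})\big)X_1^2.$$

It also gives $X_j(\sigma)^2\le X_j(u_p)X_j(u_q)$ for $j=0,2$. By Lemma 4.1, it is then enough to prove

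$$(1+\eta)X_2(v)X_0(v)\le X_1^2\qquad\text{for }v=u_0\text{ and }v=u_1. \tag{9}$$

**Step 2: Two polynomials.** With a new variable $\zeta$, define

$$P=\sum_{j=0}^2\sum_{|R|=L-j}c(R,j)\,\lambda^R\frac{\zeta^j}{j!}\qquad(v=u_0),$$

$$P^*=\sum_{j=0}^2\sum_{|R|=L-j}\omega_j\,c(R,j)\,\lambda^{U\setminus R}\frac{\zeta^{2-j}}{(2-j)!}\qquad(v=u_1),$$

where $\omega_0=1+\eta$ and $\omega_1=\omega_2=1$. Their degrees are $L$ and $K-L$.

Suppose both are Lorentzian. Substitute $\theta\lambda_k$ for $\lambda_k$ in $P$, and $\theta/\lambda_k$ for $\lambda_k$ in $P^*$. The coefficient inequality for bivariate Lorentzian polynomials gives

$$X_2(u_0)X_0(u_0)\le(1-1/L)X_1^2,\qquad(1+\eta)X_2(u_1)X_0(u_1)\le X_1^2.$$

These imply (9). It remains to check the Hessians.

**Step 3: Form of the Hessians.** Let $m\in\{0,1,2\}$ be the number of derivatives taken in $\zeta$.

For $P$, the other derivatives are in the variables of a set $A$ with $|A|=L-2-m$. Put $\mathcal J=U\setminus A$ and

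$$M_{kl}=c(A+k+l,m),\quad M_{\zeta k}=c(A+k,m+1),\quad M_{\zeta\zeta}=c(A,m+2).$$

For $P^*$, they are in the variables of $U\setminus C$, where $|C|=L+m$. Put $\mathcal J=C$ and

$$M_{kl}=c(C-k-l,2-m),\quad M_{\zeta k}=c(C-k,1-m),\quad M_{\zeta\zeta}=c(C,-m).$$

Here $k,l\in\mathcal J$ are distinct, and $M_{kk}=0$. The actual Hessian is obtained from $\mathbf M$ by setting the entries with $j\notin\{0,1,2\}$ to zero. For $P^*$, the entries with $j=0$ are also multiplied by $1+\eta$.

Let $\mathbb E$ refer to the density proportional to the integrand of $M_{\zeta\zeta}$, and let $d\ge T-L-2$ be the prefactor of that entry. Up to a common positive factor,

$$M_{\zeta\zeta}=d,\qquad M_{\zeta k}=(d+e_k)\,\mathbb Eg_k,\qquad M_{kl}=(d+e_k+e_l)\,\mathbb E[g_kg_l]. \tag{10}$$

For $P$, we have $g_k=u_{w_k}/u_0$ and $e_k=\bar p-w_k$. For $P^*$, we have $g_k=u_1/u_{w_k}$ and $e_k=w_k-\bar p$.

**Step 4: Variance estimates.** Put $\xi_k^2=\operatorname{Var}g_k/(\mathbb Eg_k)^2$. By (4), each function $\log(u_w/t)$ with $w\le1$ has derivative in $[0,1]$.

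For $P$, Lemma 4.2 applies with $R=A$ and $n=m+2$. We have $0\le(\log g_k)'\le w_ka(t)$ and $\sum_{\mathcal J}w_k^2\le T_R$. Hence $\sum_{\mathcal J}\xi_k^2\le a(t_*)+o(1)$.

For $P^*$, let $R$ be $C$ with any two elements removed. The lemma applies with $n=2-m$, the two removed factors being absorbed into $t^ne^\psi$. By (4),

$$(\log g_k)'=a(t)-w_ka(w_kt)=1-w_k-(h_{w_k}-h_1).$$

This lies between zero and $\min\{a(t),1-w_k\}$, so its square is at most $(1-w_k)a(t)$. Since $|R|\le\alpha T$, we also have

$$\sum_{k\in C}(1-w_k)\le2+|R|-w(R)\le2+\alpha T_R.$$

Hence $\sum_{\mathcal J}\xi_k^2\le\alpha+o(1)$.

In both cases, $\sum_{\mathcal J}\xi_k^2\le1-2\delta$ for large $L$.

**Step 5: Signature.** A diagonal congruence turns (10) into a matrix whose $\zeta$ row and column consist of ones. Its remaining block $\mathbf B$ has zero diagonal and entries

$$B_{kl}=\frac{\mathbb E[g_kg_l]}{\mathbb Eg_k\,\mathbb Eg_l}\,(1-\varepsilon_k\varepsilon_l),\qquad\varepsilon_k=\frac{e_k}{d+e_k}=O(1/L).$$

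The first factor differs from one by at most $\xi_k\xi_l$. Therefore

$$\mathbf B-\mathbf 1\mathbf 1^T=-\mathbf I-\boldsymbol\varepsilon\boldsymbol\varepsilon^T+\operatorname{diag}(\varepsilon_k^2)+\mathbf B',$$

where $|B'_{kl}|\le(1+o(1))\xi_k\xi_l$. Since $\|\mathbf B'\|\le(1+o(1))\sum\xi_k^2$, Step 4 gives

$$\mathbf B-\mathbf 1\mathbf 1^T\preceq-\delta\mathbf I.$$

This is the Schur complement of the $\zeta\zeta$ entry, so $\mathbf M$ has one positive eigenvalue.

The number of positive eigenvalues cannot increase if we set the $\zeta\zeta$ entry to zero, set the $\zeta$ row and column to zero, rescale that row and column, or multiply the matrix by a positive constant. These operations produce every required Hessian except that of $P^*$ with $m=0$.

In that case $|\mathcal J|=L$, and the $\zeta\zeta$ entry is multiplied by $1+\eta$. The Schur complement becomes

$$\mathbf B-\frac{\mathbf 1\mathbf 1^T}{1+\eta}\preceq(-\delta+\eta L)\,\mathbf I=0.$$

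Thus $P$ and $P^*$ are Lorentzian, and $W$ is Rayleigh. Negative association follows from the Feder–Mihail theorem. ∎

## Appendix C: Counterexample Proofs

We use the standard bound that a $\mu$-reversible chain has gap at most

$$\frac{\Pr(S_0\in E,\ S_1\notin E)}{\mu(E)\,\mu(E^c)},\qquad S_0\sim\mu, \tag{11}$$

for every event $E$ with $0<\mu(E)<1$. We take the standard basis as dictionary and $\gamma=s_k=1$. A field $\boldsymbol\lambda$ then corresponds to the signal $x_k=\frac12+\log\lambda_k$.

*Proof of Theorem 5.1:* Take $L-1$ heavy atoms of weight one and $L$ light atoms of weight $\varepsilon$. Then $\pi_{\max}<1/(L-1)$. Let $\varepsilon\to0$ with $L$ fixed, and let $j\ge1$ count the light atoms in $S$.

If $j=1$, then $W(S)=\Theta(1)$. If $j\ge2$, a heavy atom remains in the urn throughout. Every draw then has a denominator between $1$ and $2L$, so $W(S)=\Theta(\varepsilon^j)$.

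A given heavy atom is therefore absent with probability $\Theta(\varepsilon^2)$. Two given heavy atoms are both absent with probability $\Theta(\varepsilon^3)$, which exceeds the product $\Theta(\varepsilon^4)$. This proves part 1.

Now put the field $\varepsilon^{-L/(L-1)}$ on the light atoms and the field one on the heavy atoms. The class $j=1$ has unnormalized mass $\Theta(\varepsilon^{-L/(L-1)})$, and each class $j\ge2$ has mass $\Theta(\varepsilon^{-j/(L-1)})$. Thus the classes $j=1$ and $j=L$ have posterior probability $\Theta(1)$, while $\mu(j=2)=O(\varepsilon^{(L-2)/(L-1)})$. Taking $E=\{j\ge2\}$ in (11) proves part 2.

A Lorentzian generating polynomial would force gap at least $1/L$ under every field [11]. This proves part 3. ∎

*Proof of Theorem 5.2:* We may assume $\alpha\le2$. Take $N=\lceil L/\alpha\rceil$ heavy atoms of weight one and $L$ light atoms of weight

$$\varepsilon=400^{-6/(1-1/\alpha)}.$$

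Then $L\pi_{\max}\le\alpha$ and $L/2\le N\le L$. For large $L$, we also have $L-N\ge(1-1/\alpha)L/2$.

Let $X$ count the heavy atoms in $S$. Considering the events that all draws are light, and that the first $N$ draws are heavy, gives

$$W(X=0)\ge L!\Big(\frac{\varepsilon}{2L}\Big)^L\ge\Big(\frac\varepsilon6\Big)^L,\qquad W(X=N)\ge\binom{N+L}{N}^{-1}\ge4^{-L}.$$

If $X=n\le2N/3$, at least $L/6$ heavy atoms remain throughout. Each light draw then has conditional probability at most $6\varepsilon$. Summing over the positions of the light draws gives $W(X=n)\le12^L\varepsilon^{L-n}$.

Put the field $\varepsilon^{L/N}\in[\varepsilon^2,1]$ on the heavy atoms and the field one on the light atoms. The signal entries are then bounded in terms of $\alpha$. The classes $X=0$ and $X=N$ each have unnormalized mass at least $(\varepsilon/6)^L$. Each class with $N/3\le n\le2N/3$ has mass at most

$$12^L\varepsilon^{L+n(L-N)/N}\le12^L\varepsilon^{L+(L-N)/3}\le(12\varepsilon/400)^L.$$

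Take $E=\{X>2N/3\}$. A step that leaves $E$ and exchanges at most $L/6\le N/3$ atoms ends in one of these middle classes. Moreover,

$$\mu(E)\mu(E^c)\ge\tfrac12\min\{\mu(X=0),\mu(X=N)\}.$$

By (11), the gap is at most $2(L+1)(72/400)^L$, which is less than $e^{-L}$ for large $L$. ∎
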